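\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,cite,stmaryrd}
\usepackage[cmex10]{amsmath}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\idx}[1]{\llbracket #1\rrbracket}

\begin{document}
\title{A Short Converse for Group Complete-$\{s\}$\\ Pliable Index Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the $g$-group complete-$\{s\}$ PICOD($t$) problem, a server holds $m$ groups of $g$ messages. Every set of $s$ groups is known to one receiver, which must decode $t\leq g(m-s)$ further messages without error. Eghbal, Vellambi, Ong, and Sadeghi found the optimal rate for $t>(g-1)(m-s)$. This paper gives a short, self-contained proof of their theorem, based on one extremal ordering of the groups. The proof does not need their restriction on $t$. It shows that every code has rate at least $\min\{s+t,\lceil\frac{t}{m-s}\rceil(m-s)\}$. Their scheme attains this rate whenever the message alphabet has at least $m$ elements.
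\end{abstract}

\section{Introduction}

Index coding~\cite{birkkol,baryossef} asks how much a server must broadcast so that each of several receivers, using the messages it already knows, can recover a prescribed new one. In \emph{pliable} index coding~\cite{brahma}, or PICOD($t$), the demands are left to the server, which may serve a receiver with any $t$ messages unknown to it. This freedom is exploited by randomized~\cite{brahma}, greedy~\cite{song}, and coloring-based~\cite{krishnan} code constructions. It also complicates converse proofs, which must cover every assignment of messages to receivers.

Lower bounds for general codes usually rest on the maximum acyclic induced subgraph (MAIS) bound~\cite{baryossef} or on the related notion of a decoding chain. Ong et al.~\cite{ong} obtained bounds for PICOD($1$) from chains that are allowed to skip messages. Liu and Tuninetti~\cite{liu} studied complete-$S$ problems, in which each set of messages with size in $S$ is the side information of a receiver. For $m$ messages and $S=\{s\}$, they proved that the optimal rate is $\min\{s+t,m-s\}$.

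Eghbal, Vellambi, Ong, and Sadeghi~\cite{eghbal} replaced each of these $m$ messages with a group of $g$ messages. For $1\leq t\leq g(m-s)$, they used MDS codes to achieve the rate
\begin{equation}\label{eq:rate}
\min\Big\{s+t,\ \Big\lceil\frac{t}{m-s}\Big\rceil(m-s)\Big\}.
\end{equation}
Their main result~\cite[Theorems~2--4]{eghbal} is that \eqref{eq:rate} is optimal when $t>(g-1)(m-s)$. For smaller $t$, they proved optimality within a restricted family called broadcast codes~\cite[Theorem~5]{eghbal}.

The converse in~\cite{eghbal} has several stages. It shows that the MAIS size is unchanged when receivers emulate one another. By a case analysis of the layers of an MAIS, it modifies the messages assigned to the receivers until a supposed counterexample has MAIS size exactly $s+t-1$. It then rules out this size, separately for $s+t=g(m-s)$ and for $s+t<g(m-s)$, and handles $s+t>g(m-s)$ by a reduction.

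In this work, we prove the converse by one direct argument. We list the groups in some order, and call a group \emph{heavy} if the receivers whose side information precedes it together decode at least $\lceil\frac{t}{m-s}\rceil$ of its messages. The new idea is to maximize the number of heavy groups instead of the size of an acyclic subgraph. Either $m-s$ groups are heavy, which gives the second term of \eqref{eq:rate}, or one rearrangement of the list gives the first. The emulation lemma, the layers, the modification step, and the three regimes are then all unnecessary. Moreover, the group size plays no part in the argument, so \eqref{eq:rate} is a lower bound on the rate of every zero-error code for all $1\leq t\leq g(m-s)$. We know of no earlier matching converse for unrestricted codes that covers $t\leq(g-1)(m-s)$.

One device is retained from~\cite{liu,eghbal}: omit each of $s+1$ groups in turn, enlarge the resulting sets by decoding, and intersect some of them to obtain a receiver. The intersection lemma behind it, \cite[Lemma~4]{liu}, goes back to Frankl and Katona~\cite{franklkatona}. Frankl and F\"uredi~\cite{franklfuredi} used it in a similar way in extremal set theory (see also~\cite[Lemma~28]{kupavskii}). We include its short proof, so that no result is taken from these works without proof.

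Section~\ref{sec:probform} fixes the model, and Section~\ref{sec:tools} supplies the two tools we need. Section~\ref{sec:results} recalls the code of~\cite{eghbal} and proves the converse. The intersection lemma is proved in the appendix.

\section{Problem Formulation}\label{sec:probform}

Write $\idx{n}=\{1,\ldots,n\}$. Let $m,s,g,t$ be positive integers with $s<m$ and $t\leq g(m-s)$, and let $\mathbb{F}$ be a finite field. The \emph{$g$-group complete-$\{s\}$ PICOD($t$)} problem~\cite{eghbal} is specified as follows.
\begin{itemize}
\item The server holds messages $X_1,\ldots,X_{mg}\in\mathbb{F}^L$. Their indices are split into groups $\mathcal{G}_1,\ldots,\mathcal{G}_m$ of size $g$. We refer to $\mathcal{G}_i$ as group $i$.
\item Each $s$-element set $r\subseteq\idx{m}$ is a \emph{receiver}. It knows the messages of the groups $i\in r$.
\item A \emph{decoding choice} $\mathcal{D}$ assigns to each receiver $r$ a set $\mathcal{D}(r)\subseteq\bigcup_{i\notin r}\mathcal{G}_i$ of size $t$.
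\item A \emph{code} for $\mathcal{D}$ maps the messages to a codeword in $\mathbb{F}^\ell$. For all values of the messages, each receiver $r$ must be able to compute $X_j$, $j\in\mathcal{D}(r)$, from the codeword and the messages it knows. The \emph{rate} of the code is $\ell/L$.
\end{itemize}
Codes need not be linear. The optimal rate $R^*(m,s,g,t)$ is the least rate over all message lengths $L$, decoding choices, and codes. Throughout, we put
\[
k=m-s,\qquad f=\lceil t/k\rceil .
\]
Thus $1\leq f\leq g$ and $(f-1)k<t\leq fk$, and \eqref{eq:rate} equals $\min\{s+t,fk\}$.

\section{Required Combinatorial Notions and Tools}\label{sec:tools}

Fix a decoding choice $\mathcal{D}$. For $A\subseteq\idx{m}$ and a group $i\notin A$, let
\[
w(i\,|\,A)=\Big|\,\mathcal{G}_i\cap\bigcup_{r\subseteq A,\ |r|=s}\mathcal{D}(r)\Big|.
\]
This counts the messages of group $i$ that are decoded by receivers contained in $A$. Two properties are immediate.
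\begin{itemize}
\item[P1] If $A\subseteq B$ and $i\notin B$, then $w(i\,|\,A)\leq w(i\,|\,B)$.
\item[P2] Every receiver $r$ satisfies $\sum_{i\notin r}w(i\,|\,r)=t$.
\end{itemize}
Let $\pi$ be an ordering of the $m$ groups. The \emph{weight} of group $i$ in $\pi$ is $w_\pi(i)=w(i\,|\,A)$, where $A$ is the set of groups preceding $i$. The total weight is $W(\pi)=\sum_{i=1}^m w_\pi(i)$.

Our first tool is the standard decoding-chain bound~\cite{baryossef,liu,ong}, phrased for groups.

\begin{lemma}\label{lem:chain}
For every ordering $\pi$, every code for $\mathcal{D}$ has rate at least $W(\pi)$.
\end{lemma}
\begin{IEEEproof}
Suppose we are given the codeword and, for each group $i$, the $g-w_\pi(i)$ messages that $w_\pi(i)$ does not count. We can then recover all groups in the order $\pi$: once the groups preceding $i$ are known, the decoders of the receivers contained in them yield the other $w_\pi(i)$ messages of group $i$. So $\ell+(mg-W(\pi))L$ symbols of $\mathbb{F}$ determine all $mgL$ message symbols, which forces $\ell\geq W(\pi)L$.
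\end{IEEEproof}

Our second tool is the intersection lemma~\cite{franklkatona},~\cite[Lemma~4]{liu}. The sets in it need not be distinct.

\begin{lemma}\label{lem:intersect}
Let $Z$ and $T$ be finite sets with $|T|<|Z|$, and let $T_z\subseteq T$ for each $z\in Z$. Then some non-empty $P\subseteq Z$ satisfies $\big|\bigcap_{z\in P}T_z\big|=|P|-1$.
\end{lemma}
\begin{IEEEproof}
See the appendix.
\end{IEEEproof}

\section{Results}\label{sec:results}

We first recall the achievability result of~\cite[Theorem~1]{eghbal}, together with its code.

\begin{theorem}\label{thm:achievable}
If $|\mathbb{F}|^L\geq m$, then some decoding choice has a code of rate $\min\{s+t,fk\}$.
\end{theorem}
\begin{IEEEproof}
Regard $\mathbb{F}^L$ as a field, and pick distinct elements $\alpha_1,\ldots,\alpha_m$ in it. In one round, the server takes a previously unused message $Y_i$ from each group $i$, and sends the $k$ sums $\sum_i\alpha_i^eY_i$, $0\leq e<k$ (with $0^0=1$). Each receiver knows $s$ of the $Y_i$, and finds the other $k$ by solving a Vandermonde system. Hence $f$ rounds deliver $fk\geq t$ new messages at rate $fk$.

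If $s+t<fk$, let $t'=t-(f-1)k$, so that $s+t'<k$. Replace the last round by sending, uncoded, one unused message from each of $s+t'$ groups. At least $t'$ of these are new to any receiver, and the rate becomes $(f-1)k+s+t'=s+t$.
\end{IEEEproof}

We now prove the matching converse.

\begin{theorem}\label{thm:converse}
Let $1\leq s<m$ and $1\leq t\leq g(m-s)$. For every decoding choice, some ordering of the groups has total weight at least $\min\{s+t,fk\}$. Consequently, every code, for any $\mathbb{F}$ and $L$, has at least this rate, and
\[
R^*(m,s,g,t)=\min\Big\{s+t,\ \Big\lceil\frac{t}{m-s}\Big\rceil(m-s)\Big\}.
\]
\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{lem:chain} and Theorem~\ref{thm:achievable}, it suffices to find the ordering. Call a group \emph{heavy} in an ordering if its weight there is at least $f$. Choose $\pi$ with as many heavy groups as possible, and let $H$ be the set of these groups. If $|H|\geq k$, then $W(\pi)\geq fk$ and we are done. Otherwise, at least $s+1$ groups lie outside $H$, and we can fix
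\begin{align*}
Z&\subseteq\idx{m}\setminus H &&\text{with } |Z|=s+1,\\
T&\subseteq H &&\text{with } |T|=\min\{s,|H|\}.
\end{align*}

\noindent\textit{Step 1: Reordering.} For each $z\in Z$, build an ordering $\pi_z$ as follows.
\begin{itemize}
\item List the groups of $Z\setminus\{z\}$ in any order.
\item While some unlisted group of $T$ would be heavy if listed next, list one such group. Let $T_z$ be the set of groups so added, and let $A_z=(Z\setminus\{z\})\cup T_z$.
\item List $z$, and then all remaining groups in the order $\pi$.
\end{itemize}
The groups of $T_z$ are heavy in $\pi_z$ by construction. Every other group of $H$ comes after $z$ and keeps all its predecessors from $\pi$, so it stays heavy by P1. By the choice of $\pi$, \emph{the heavy groups of $\pi_z$ are therefore exactly those of $H$}. It follows that
\begin{equation}\label{eq:stuck}
w(i\,|\,A_z)\leq f-1\quad\text{for all } i\in(Z\cup T)\setminus A_z.
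\end{equation}
Indeed, such an $i$ is either $z$, which is not heavy in $\pi_z$, or a group of $T$ that could not be added to $T_z$.

\smallskip
\noindent\textit{Step 2: Finding a receiver.} Since $|T|<|Z|$, Lemma~\ref{lem:intersect} gives a non-empty $P\subseteq Z$ for which
\[
r=\bigcap_{z\in P}A_z=(Z\setminus P)\cup\bigcap_{z\in P}T_z
\]
has $(s+1-|P|)+(|P|-1)=s$ elements. Thus $r$ is a receiver. A group outside $r$ lies outside $A_z\supseteq r$ for some $z\in P$, so \eqref{eq:stuck} and P1 give
\begin{equation}\label{eq:light}
w(i\,|\,r)\leq f-1\quad\text{for all } i\in(Z\cup T)\setminus r.
\end{equation}

\smallskip
\noindent\textit{Step 3: Counting.} Fix $z\in P$, and let $V$ consist of $z$ and all groups outside $Z\cup T$. In $\pi_z$, every group of $V$ comes after all of $A_z\supseteq r$. Hence, by P1,
\begin{equation}\label{eq:late}
w_{\pi_z}(i)\geq w(i\,|\,r)\quad\text{for all } i\in V.
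\end{equation}

Since $t>(f-1)k$, P2 shows that one of the $k$ groups $i\notin r$ has $w(i\,|\,r)\geq f$. This group lies outside $Z\cup T$ by \eqref{eq:light}, so it is heavy in $\pi_z$ by \eqref{eq:late}. It thus belongs to $H\setminus T$. Therefore $T\neq H$, which means that $|T|=s$.

The groups outside $r\cup V$ form the set $(Z\cup T)\setminus(r\cup\{z\})$, which has $(2s+1)-(s+1)=s$ elements. So P2 and \eqref{eq:light} give $\sum_{i\in V}w(i\,|\,r)\geq t-s(f-1)$. Finally, the $s$ groups of $T$ are heavy in $\pi_z$ and lie outside $V$. By \eqref{eq:late},
\begin{align*}
W(\pi_z)&\geq sf+\sum_{i\in V}w(i\,|\,r)\\
&\geq sf+t-s(f-1)=s+t,
\end{align*}
as required.
\end{IEEEproof}

Taking $f=g$ gives Theorems~2--4 of~\cite{eghbal} together. Taking also $g=1$ gives the complete-$\{s\}$ result of~\cite{liu}.

\begin{corollary}
If $(g-1)(m-s)<t\leq g(m-s)$, then $R^*(m,s,g,t)=\min\{s+t,g(m-s)\}$.
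\end{corollary}

In the \emph{broadcast codes} of~\cite{eghbal}, a receiver may decode more than $t$ messages, and any message delivered to one receiver is delivered to all receivers that lack it. The code of Theorem~\ref{thm:achievable} is of this kind, and Theorem~\ref{thm:converse} applies to every such code once surplus decoded messages are ignored. Theorem~5 of~\cite{eghbal} therefore follows as well.

\begin{corollary}
For $1\leq t\leq g(m-s)$, the optimal rate among broadcast codes is $\min\{s+t,fk\}$.
\end{corollary}

\begin{remark}
The lower bounds on the MAIS size in~\cite{eghbal} are also recovered. The digraph used there has a node $(r,j)$ for each receiver $r$ and each $j\in\mathcal{D}(r)$, with an edge from $(r,j)$ to $(r',j')$ when $r$ knows $X_{j'}$. For each message $X_j$ counted in $W(\pi)$, select one node $(r,j)$ such that all groups of $r$ precede the group containing $j$. Every edge between selected nodes leads to a message in an earlier group. These $W(\pi)$ nodes thus induce an acyclic subgraph with distinct message labels.
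\end{remark}

\section*{Appendix: Proof of Lemma~\ref{lem:intersect}}

Neither the lemma nor the idea of proving it by induction and averaging is new; see~\cite{franklkatona,liu}.

We use induction on $|Z|$. If some $T_z$ is empty, as must happen when $|Z|=1$, take $P=\{z\}$. Otherwise, let $Z_x=\{z\in Z: x\in T_z\}$ for $x\in T$. Summing over all pairs $(z,x)$ with $x\in T_z$ gives
\[
\sum_{(z,x)}\frac{1}{|T_z|}=|Z|>|T|\geq\sum_{(z,x)}\frac{1}{|Z_x|},
\]
so one such pair has $|T_z|<|Z_x|$. For this pair, put $T'=T_z\setminus\{x\}$ and $Z'=Z_x\setminus\{z\}$. Then $|T'|<|Z'|<|Z|$. The induction hypothesis, applied to the sets $T_y\cap T'$ for $y\in Z'$, gives a non-empty $P'\subseteq Z'$ with $\big|\bigcap_{y\in P'}(T_y\cap T')\big|=|P'|-1$. Let $P=P'\cup\{z\}$. Since $P\subseteq Z_x$,
\[
\bigcap_{y\in P}T_y=\{x\}\cup\bigcap_{y\in P'}(T_y\cap T'),
\]
and this set has $|P'|=|P|-1$ elements. \hfill$\blacksquare$

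\end{document}
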